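# Classification, Dimension and the Price of Negative Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier reads positive data for a language and has to find in the limit which members of a given finite set belong to that language. Jain, Martin and Stephan asked how far this ability makes learning possible. We show that classification measures exactly the cost of doing without negative data. The classification number of a class is the least number of parts into which it can be split so that each part has a classifier that eventually stops making errors on all tasks at once. For every analytic class, and relative to every sufficiently strong oracle, this is the least $m$ such that every subclass that is Ex-learnable from informant is Ex-learnable from text by a team of $m$ learners. Moreover, $1/m$ is the best success probability that can be guaranteed. For countable classes, the number is determined by Angluin's tell-tales. For classes that describe the points of an analytic metric space, tell-tales impose no constraint, and the least value over all encodings is the topological dimension plus one. Without any oracle, classification with $k$ mind changes lets $k+1$ learners from text replace one learner from informant, and $k$ learners do not suffice.

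**Keywords.** Multiclassification; Text and informant; Team learning; Probabilistic learning; Topological dimension.

## 1 Introduction

One of the oldest questions in inductive inference is when positive data are enough. Gold [Gol67] distinguished a *text*, which lists the members of a language, from an *informant*, which also lists the nonmembers, and showed that informants let one learn more. Angluin [Ang80] explained the difference for indexed families: a learner from text needs, for each language, a finite *tell-tale* that rules out its proper sublanguages. Charikar, Pabbaraju and Tewari [CPT25] made this quantitative for countable classes and learners that need not be computable. They showed that a list of $m$ guesses suffices iff the class splits into $m$ classes with tell-tales.

Often, however, what is known in advance is only that the target is of a certain kind, such as the graph of a function or the set of rational bounds on a real vector. The languages of one kind form a class $\mathcal K$ that is usually uncountable. One then wants to know what is lost, over all learning problems inside $\mathcal K$, when negative data are withheld. Tell-tales cannot answer this. In both examples no language includes another, yet nothing is lost for functions, whereas we will see that $k+1$ learners are needed in place of one for vectors in $\mathbb R^k$.

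The answer comes from *multiclassification*, introduced by Jain, Martin and Stephan [JMS13]. A classifier receives a text for $L$ and a finite set $D$, and has to converge to $L\cap D$. They showed that bounded mind changes together with strong consistency and conservativeness imply Ex-learnability. They also showed that classification alone, even with no mind change, does not imply BC-learnability. We obtain an equivalence by comparing classification with the difference between text and informant.

Call a classifier *eventually sound* if on each text there is a time, the same for all $D$, after which it may abstain but never errs. Let $\mathrm{cn}(\mathcal K)$ be the least number of such classifiers that cover $\mathcal K$. Our main result is the following.

> Let $\mathcal K$ be a nonempty analytic class, for instance a Borel class, with $\mathrm{cn}(\mathcal K)$ finite. Relative to every sufficiently strong oracle, exactly $\mathrm{cn}(\mathcal K)$ Ex-learners from text are needed to replace one Ex-learner from informant on the subclasses of $\mathcal K$. The best success probability that can be guaranteed from text is exactly $1/\mathrm{cn}(\mathcal K)$.

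The oracle removes obstacles that are due only to noncomputable information built into $\mathcal K$. When the languages describe the points of an analytic metric space $X$, we show that the least value of $\mathrm{cn}$ over all encodings is $\dim X+1$. So tell-tales and topological dimension are two cases of one invariant.

We build on several earlier ideas. The condition $\mathrm{cn}(\mathcal K)=1$ is a form of piecewise continuity of the map from texts to informants. Piecewise continuity was characterised by Jayne and Rogers [JR82] and Solecki [Sol98]; see also [PdB14,CM20]. Our use of Solecki's covering theorem [Sol94] to extract an obstruction belongs to this tradition. Those results concern the case of a single part, and do not deal with the learning of grammars. Functions on Baire space that are computed by teams were studied by Higuchi and Kihara [HK14]. Our diagonalisation descends from the non-union theorem [BB75] and the hierarchies of Smith [Smi82] and Pitt [Pit89]. Those arguments choose their own witness classes, whereas ours has to find a witness inside an arbitrary given class. Finally, Tsuiki [Tsu01] showed that the dimension of a separable metric space is the least number of undefined digits needed to code its points. Example 5 and the upper bound in Theorem 18 adapt his use of the Nöbeling space.

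The paper is organised as follows. Section 2 gives definitions and examples. Section 3 proves the upper bounds; in particular, Theorem 7 turns a classifier with $k$ mind changes into $k+1$ eventually sound ones. In Section 4, Theorem 12 finds a system of nested trees inside every analytic class with a large classification number. Section 5 uses these trees to defeat learners and proves the main result, Theorem 16. That theorem also covers BC-learning, for single learners and for classes without inclusions, and Proposition 17 shows that some such restriction is necessary. Section 6 proves the dimension theorem and shows, without oracles, that the bound of Section 3 is optimal.

## 2 Definitions and examples

### 2.1 General notation and learnability

A *language* is any subset of $\mathbb N$, and is identified with its characteristic sequence. We write $\preceq$ for the prefix relation, $\mathrm{len}(\sigma)$ for the length of $\sigma$, and $t_{|i}$ for the prefix of $t$ of length $i$. For a binary string $s$, let $\mathrm{pos}(s)=\{x<\mathrm{len}(s)\mid s(x)=1\}$, and let $[s]$ be the class of languages that extend $s$. Topological notions for classes of languages refer to the Cantor topology, which is generated by the classes $[s]$. A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$.

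Let $\mathrm{SEQ}=(\mathbb N\cup\{\#\})^\star$, and let $\mathrm{cnt}(\sigma)$ be the set of numbers that occur in $\sigma$. A sequence $\sigma\in\mathrm{SEQ}$ is *for* $L$ if $\mathrm{cnt}(\sigma)\subseteq L$. A *text for* $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ with content $L$. The *informant for* $L$ is its characteristic sequence. A *tell-tale* of $L$ in $\mathcal K$ is a finite $F\subseteq L$ such that no $L'\in\mathcal K$ satisfies $F\subseteq L'\subsetneq L$. A class is *inclusion-free* if no member is a proper subset of another.

Relative to an oracle $A$, a *learner* is an $A$-recursive map from finite sequences to $\mathbb N\cup\{?\}$, and $e$ is an *index* of the $e$th $A$-r.e. set $W^A_e$. A learner *BC-succeeds* on a text or informant for $L$ if almost all of its outputs are indices of $L$. It *Ex-succeeds* if, in addition, its outputs converge. It learns a class from text (from informant) if it succeeds on every text (on the informant) for every member. A *mind change* of a learner is a change of output after the first output other than ?. A class is learnable *by a team of $m$* if it is a union of $m$ learnable classes.

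A *probabilistic learner* also reads fair coin tosses. It Ex-learns a class *with probability $p$* if it Ex-succeeds with probability at least $p$ on each text for each member. A team of $m$ yields probability $1/m$, by choosing one of its members at random. By the usual delaying argument (see [JORS99]), we assume that all learners are total and that on input $\sigma$, a probabilistic learner reads only the first $\mathrm{len}(\sigma)$ tosses.

A statement holds *for all sufficiently strong oracles* if there is an $A_0$ such that it holds relative to every $A\ge_T A_0$.

### 2.2 Classification

We use the membership classifiers of [JMS13], and write tasks and answers as sets. A *task* is a finite set $D\subseteq\mathbb N$. We put $D_n=\{0,\dots,n-1\}$.

**Definition 1.** A *general classifier* is a partial function $C$ that maps a sequence $\sigma\in\mathrm{SEQ}$ and a task $D$ either to ? or to a subset of $D$, called an *answer*. A *classifier* is a partial recursive general classifier.

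We say that $C$ *classifies* $L$ if $C(\sigma,D)$ is defined whenever $\sigma$ is for $L$, and for every text $t$ for $L$ and every task $D$, $C(t_{|i},D)=L\cap D$ for almost all $i$. It classifies $\mathcal K$ *with at most $k$ mind changes* if it classifies every member of $\mathcal K$ and, for each task and each text for a member, at most $k$ answers differ from the preceding answer.

In Definition 1, the time of the last error may depend on the task. The next definition removes this dependence.

**Definition 2.** A general classifier $C$ is *eventually sound* on $L$ if it classifies $L$ and, for every text $t$ for $L$, there is an $i_0$ such that $C(t_{|i},D)\in\{?,\,L\cap D\}$ for all $i\ge i_0$ and all tasks $D$. It is eventually sound on a class if it is so on every member.

The *classification number* $\mathrm{cn}(\mathcal K)$ is the least $m$ such that $\mathcal K$ is a union of $m$ classes, each of which has an eventually sound general classifier. It is $\infty$ if there is no such $m$.

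Clearly $\mathrm{cn}$ is monotone, and $\mathrm{cn}(\mathcal K)=0$ iff $\mathcal K=\emptyset$. The locking sequence argument of [BB75] carries over. Call a sequence $\sigma$ for $L$ *safe* for $C$ and $L$ if $C(\sigma',D)\in\{?,\,L\cap D\}$ for all tasks $D$ and all $\sigma'\succeq\sigma$ for $L$.

**Lemma 3.** *If $C$ is eventually sound on $L$, then some $\sigma$ is safe for $C$ and $L$. Moreover, $\mathrm{cnt}(\sigma)$ is a tell-tale of $L$ in every class that $C$ classifies.*

*Proof.* Suppose that no sequence is safe. We can then alternately extend the current sequence to one on which $C$ errs, and append the next item of a fixed text for $L$. This gives a text for $L$ with errors at infinitely many times, which is impossible.

Now let $\sigma$ be safe, and suppose that $C$ classifies some $L'$ with $\mathrm{cnt}(\sigma)\subseteq L'\subsetneq L$. Take $x\in L\setminus L'$. Then $C(\sigma',\{x\})=\emptyset$ for some $\sigma'\succeq\sigma$ for $L'$, contrary to safety. □

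### 2.3 Illustrative examples

**Example 4.** The class of graphs of total functions has classification number 1: the classifier waits until it has seen the values at all arguments mentioned in the task. The class of finite sets also has classification number 1, by answering $\mathrm{cnt}(\sigma)\cap D$. Adding $\mathbb N$ to the latter class raises the number to 2, by Lemma 3.

**Example 5.** Fix $d\ge1$. Number effectively the statements "$z_i<q$" and "$z_i>q$", where $1\le i\le d$ and $q\in\mathbb Q$. For $z\in\mathbb R^d$, let $L_z$ be the set of statements true of $z$. Put
$$\mathcal R_{d,k}=\{L_z\mid z\in\mathbb R^d\text{ has at most }k\text{ rational coordinates}\}.$$
This class is inclusion-free, and it has a classifier with at most $k$ mind changes.

Indeed, call a pair $(i,q)$ *undecided* if neither of its two statements has been seen. Output ? while more than $k$ of the pairs mentioned in $D$ are undecided, and output $\mathrm{cnt}(\sigma)\cap D$ afterwards. At most $k$ pairs stay undecided forever, and each mind change decides a pair mentioned in $D$.

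## 3 Classification as a substitute for negative data

We first observe that an eventually sound classifier can stand in for an informant.

**Proposition 6.** *Suppose that $\mathcal K$ has an eventually sound general classifier that is partial $A$-recursive. Then, relative to $A$, every subclass of $\mathcal K$ that is Ex-learnable (BC-learnable) from informant is Ex-learnable (BC-learnable) from text.*

*Proof.* Let $C$ be the classifier and $N$ the learner from informant. On input $\sigma$, find the largest $n\le\mathrm{len}(\sigma)$ with $C(\sigma,D_n)\ne\ ?$. Read this answer as a binary string of length $n$, and output the value of $N$ on it. If there is no such $n$, output ?.

Along a text for $L\in\mathcal K$, the numbers $n$ tend to infinity, and almost all of the strings are prefixes of $L$. So the new learner succeeds whenever $N$ does. □

A bound on mind changes says nothing about when they occur. Nevertheless, it bounds the classification number, and does so effectively. The proof guesses the largest count that occurs infinitely often, a device familiar from the theory of bounded queries [GM98].

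**Theorem 7.** *If some classifier classifies $\mathcal K$ with at most $k$ mind changes, then $\mathcal K$ is a union of $k+1$ classes, each of which has an eventually sound classifier. The same holds for general classifiers.*

*Proof.* Let $C$ be the given classifier. Let $c_n(\sigma)$ be the number of mind changes of $C$ on the task $D_n$ along $\sigma$, with $c_n(\sigma)=-1$ if no answer has been given yet. For $L\in\mathcal K$, put
$$c_n(L)=\max\{c_n(\sigma)\mid\sigma\text{ is for }L\}\in\{0,\dots,k\}.$$
If $\sigma$ is for $L$ and attains this maximum, then the last answer along $\sigma$ is $L\cap D_n$. Otherwise, extending $\sigma$ to a text for $L$ would force another mind change.

For $j\le k$, let $\mathcal K_j=\{L\in\mathcal K\mid\limsup_n c_n(L)=j\}$, and define $C_j(\sigma,D)$ as follows. Find the largest $n\le\mathrm{len}(\sigma)$ for which some $\sigma'$ satisfies
$$\mathrm{len}(\sigma')\le\mathrm{len}(\sigma),\qquad \mathrm{cnt}(\sigma')\subseteq\mathrm{cnt}(\sigma),\qquad c_n(\sigma')=j.$$
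If $n$ exists and $D\subseteq D_n$, take the first such $\sigma'$, and output the intersection of $D$ with the last answer to $D_n$ along $\sigma'$. Otherwise output ?. This is a finite search, and it halts whenever $\sigma$ is for a member of $\mathcal K$.

Consider a text for $L\in\mathcal K_j$. Since $c_n(L)=j$ infinitely often, the selected $n$ tends to infinity. Since $c_n(L)\le j$ for almost all $n$, from some time on the selected $\sigma'$ attains $c_n(L)$. So $C_j$ is eventually sound on $L$. □

**Corollary 8.** *Suppose that $\mathcal L$ has a classifier with at most $k$ mind changes and is Ex-learnable (BC-learnable) from informant. Then $\mathcal L$ is Ex-learnable (BC-learnable) from text by a team of $k+1$.*

No oracle, consistency or conservativeness is needed here. Theorem 19 shows that $k+1$ is optimal.

## 4 Obstructions to classification

For the converse, we need to know what a class with a large classification number must contain.

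Let $\mathrm{cl}(\mathcal A)$ be the class of all $L$ such that every finite subset of $L$ is contained in some member of $\mathcal A$. This is the closure in the topology of positive information [dBY10]. We have $\mathrm{cl}(\emptyset)=\emptyset$ and $\mathrm{cl}(\mathcal A\cup\mathcal B)=\mathrm{cl}(\mathcal A)\cup\mathrm{cl}(\mathcal B)$.

A *cell* is a class of the form $\{L\in\mathrm{cl}(\mathcal A)\mid F\subseteq L\}$, where $F$ is finite. Every cell is closed in the Cantor topology, and every class $[s]$ is a cell. The next two lemmas are analogues of the sum theorem and of the inductive definition of dimension.

**Lemma 9.** *If $\mathcal K$ is covered by countably many cells $\mathcal C_n$, and $\mathrm{cn}(\mathcal K\cap\mathcal C_n)\le m$ for all $n$, then $\mathrm{cn}(\mathcal K)\le m$.*

*Proof.* Let $C_{n,1},\dots,C_{n,m}$ witness the bound for $\mathcal K\cap\mathcal C_n$. Put $C_j(\sigma,D)=C_{n,j}(\sigma,D)$ for the least $n$ with $\mathrm{cnt}(\sigma)\in\mathcal C_n$. Output ? if there is no such $n$ or if that value is undefined.

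Let $t$ be a text for $L\in\mathcal K$. If a cell contains $L$, it contains $\mathrm{cnt}(t_{|i})$ for almost all $i$. If it does not contain $L$, it contains $\mathrm{cnt}(t_{|i})$ for only finitely many $i$. So the selected $n$ converges to the least $n$ with $L\in\mathcal C_n$. For this $n$, some $C_{n,j}$ is eventually sound on $L$, and then so is $C_j$. □

For a class $\mathcal A$ and $x\in\mathbb N$, put
$$\mathcal A^x=\{L\in\mathcal A\mid x\in L\},\qquad \partial_x\mathcal A=\{L\in\mathcal A\cap\mathrm{cl}(\mathcal A^x)\mid x\notin L\}.$$
Thus $\partial_x\mathcal A$ consists of the members that omit $x$, although no finite amount of positive data shows it.

**Lemma 10.** *If $\mathrm{cn}(\partial_x\mathcal A)\le m$ for all $x$, then $\mathrm{cn}(\mathcal A)\le m+1$.*

*Proof.* The class $\partial_x\mathcal A$ is the intersection of $\mathcal A$ with the cell $\mathrm{cl}(\{L\setminus\{x\}\mid L\in\mathcal A^x\})$. By Lemma 9, the union $\mathcal B=\bigcup_x\partial_x\mathcal A$ has $\mathrm{cn}(\mathcal B)\le m$.

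One more general classifier suffices for $\mathcal A\setminus\mathcal B$. It answers $\mathrm{cnt}(\sigma)\cap D$ if, for every $x\in D\setminus\mathrm{cnt}(\sigma)$, no member of $\mathcal A^x$ contains $\mathrm{cnt}(\sigma)$. Otherwise it outputs ?. It never errs on a member of $\mathcal A$, and on a text for a member of $\mathcal A\setminus\mathcal B$ it answers each task from some time on. □

A *tree above* a string $r$ is a set $T$ of extensions of $r$ that contains $r$, is closed under taking prefixes that extend $r$, and has no maximal element. A *branch* is a language with infinitely many prefixes in $T$. The tree is *thin* if it has only one branch, and *perfect* if every node has two incomparable extensions in $T$.

The obstruction is a system of nested trees. From any node, an adversary can enter a subsystem through a door. After showing finitely many positive data there, it can still return to the outer tree.

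**Definition 11.** A *maze of depth $d$ for $\mathcal K$ with root $r$* consists of the following.

- **(M1)** A tree $T$ above $r$, which is thin or perfect, and is thin if $d=0$.
- **(M2)** A map $h:T\to T$, with $h(s)$ a proper extension of $s$, such that every branch that extends $h(s)$ for infinitely many $s$ belongs to $\mathcal K$.
- **(M3)** If $d>0$, then for each $s\in T$, pairwise incomparable strings $r_{s,0},\dots,r_{s,\mathrm{len}(s)}$ that extend $s$, called the *doors* of $s$, and mazes $O_{s,j}$ of depth $d-1$ for $\mathcal K$ with roots $r_{s,j}$. An *exit* of $s$ is a node of $T$ that extends $s$ and is incomparable with all doors of $s$. We require that for every node $u$ of the tree of $O_{s,j}$, some exit $s'$ of $s$ satisfies $\mathrm{pos}(u)\subseteq\mathrm{pos}(s')$.

Doors need not belong to $T$. If $d>0$, every node has an exit, and every extension in $T$ of an exit of $s$ is again an exit of $s$. Iterating $h$ shows that every node lies on a branch that belongs to $\mathcal K$. Repeated use of (M3) gives the following property.

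> $(*)$ If $L$ is a branch of $O_{s,j}$, or of a maze nested in it, then every finite subset of $L$ is contained in $\mathrm{pos}(s')$ for some exit $s'$ of $s$.

We use the following theorem of Solecki [Sol94]. *Let $\mathfrak F$ be any family of closed subsets of a Polish space. If an analytic set cannot be covered by countably many members of $\mathfrak F$, then it contains a $G_\delta$ set that cannot be so covered.*

**Theorem 12.** *If $\mathcal K\subseteq[r]$ is analytic and $\mathrm{cn}(\mathcal K)>d$, then there is a maze of depth $d$ for $\mathcal K$ with root $r$.*

*Proof.* We use induction on $d$. If $d=0$, then $\mathcal K$ is nonempty, and the prefixes of any member give the maze. So let $d>0$.

*The tree.* Call a class *small* if it is covered by countably many cells $\mathcal C$ with $\mathrm{cn}(\mathcal K\cap\mathcal C)\le d$. By Lemma 9, $\mathcal K$ is not small. By Solecki's theorem, it contains a $G_\delta$ set $G$ that is not small.

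Remove from $G$ all classes $[s]$ for which $G\cap[s]$ is small. The part removed is small. So $G$ is still a nonempty $G_\delta$ set, and now no nonempty $G\cap[s]$ is small. If $G$ has an isolated point, replace $G$ by that point alone, which preserves these properties. Then
$$T=\{s\succeq r\mid G\cap[s]\ne\emptyset\}$$
is thin or perfect. Write $G=\bigcap_nU_n$ with the $U_n$ open and decreasing. Let $h(s)\in T$ be a proper extension of $s$ with $[h(s)]\subseteq U_{\mathrm{len}(s)}$. This gives (M1) and (M2).

*Good sets.* For a set $R$ of strings, put $[R]=\bigcup_{\rho\in R}[\rho]$. Call a nonempty finite set $R$ of pairwise incomparable extensions of $s\in T$ *good for $s$* if
$$\mathrm{cn}\Big(\mathcal K\cap[\rho]\cap\mathrm{cl}\big((G\cap[s])\setminus[R]\big)\Big)\ge d\qquad\text{for all }\rho\in R.$$
In that case $(G\cap[s])\setminus[R]$ is nonempty, so some node of $T$ extends $s$ and is incomparable with all members of $R$. We show by induction on $K\ge1$ that every $s\in T$ has a good set of size $K$.

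Let $K=1$. The cell $\mathcal C=[s]\cap\mathrm{cl}(G\cap[s])$ contains $G\cap[s]$, which is not small. Hence $\mathcal A=\mathcal K\cap\mathcal C$ has $\mathrm{cn}(\mathcal A)>d$. By Lemma 10, $\mathrm{cn}(\partial_x\mathcal A)\ge d$ for some $x$. By Lemma 9, there is a string $\rho\succeq s$ of length greater than $x$ with $\mathrm{cn}(\partial_x\mathcal A\cap[\rho])\ge d$. As this class is nonempty, $\rho(x)=0$.

Let $F$ be a finite subset of a member of $\partial_x\mathcal A$. Then $F\cup\{x\}$ is contained in a member of $\mathcal A$, and hence in a member of $G\cap[s]$. That member lies outside $[\rho]$, because it contains $x$. So $\partial_x\mathcal A\subseteq\mathrm{cl}((G\cap[s])\setminus[\rho])$, and $\{\rho\}$ is good for $s$.

For the step from $K$ to $K+1$, choose in turn:

- a good set $\{\rho\}$ for $s$, and a node $s_1\succeq s$ incomparable with $\rho$;
- a good set $R_1$ of size $K$ for $s_1$, and a node $s_2\succeq s_1$ incomparable with all members of $R_1$;
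- a good set $R_2$ of size $K$ for $s_2$.

The classes $[\rho]$, $[R_1]$ and $[R_2]$ are pairwise disjoint. Put $E_j=(G\cap[s])\setminus([\rho]\cup[R_j])$, so that $E_1\cup E_2=(G\cap[s])\setminus[\rho]$. Lemma 9, applied to the cells $\mathrm{cl}(E_1)$ and $\mathrm{cl}(E_2)$, gives a $j$ with $\mathrm{cn}(\mathcal K\cap[\rho]\cap\mathrm{cl}(E_j))\ge d$. Moreover, $(G\cap[s_j])\setminus[R_j]\subseteq E_j$, so the members of $R_j$ satisfy the corresponding inequality. Hence $\{\rho\}\cup R_j$ is good for $s$.

*The doors.* As doors of $s$, take a good set $R$ of size $\mathrm{len}(s)+1$, and put $E=(G\cap[s])\setminus[R]$. For $\rho\in R$, the class $\mathcal B=\mathcal K\cap[\rho]\cap\mathrm{cl}(E)$ is analytic and has $\mathrm{cn}(\mathcal B)>d-1$. By induction there is a maze of depth $d-1$ for $\mathcal B$, and hence for $\mathcal K$, with root $\rho$.

Each node $u$ of its tree lies on a branch in $\mathcal B\subseteq\mathrm{cl}(E)$. So $\mathrm{pos}(u)$ is contained in some $L'\in E$. Every sufficiently long prefix $s'$ of $L'$ is an exit of $s$ with $\mathrm{pos}(u)\subseteq\mathrm{pos}(s')$. This proves (M3). □

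## 5 Classification versus team and probabilistic learnability

A maze is *$A$-recursive* if $A$ uniformly computes the tree, its type (thin or perfect), the map $h$ and the doors, for the maze itself and for all mazes nested in it. A maze is a countable object, so it is $A$-recursive for all sufficiently strong $A$. In the next three results, learning is relative to a fixed oracle $A$.

A *plan* for a maze with root $r$ is a pair $(\sigma_0,Q)$, where $\mathrm{cnt}(\sigma_0)\subseteq\mathrm{pos}(r)$ and $Q$ is an $A$-r.e. set of quadruples. The set $Q$ describes the events that an adversary wants to bring about. The next lemma builds one class in which every plan can be tried. The class is easy to learn from informant, because an informant reveals whether the target lies behind a given door.

**Lemma 13.** *To each $A$-recursive maze $O$ of depth $d$ for $\mathcal K$, with root $r$ and tree $T$, one can assign a class $\mathcal L(O)\subseteq\mathcal K\cap[r]$ of $A$-recursive branches of $O$ and of its nested mazes, such that the following hold.*

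1. *$\mathcal L(O)$ is Ex-learnable from informant with at most $d$ mind changes, uniformly in $O$.*
2. *If $d=0$, then $\mathcal L(O)$ consists of the only branch of $T$.*
3. *If $d>0$, then every plan $(\sigma_0,Q)$ has one of the following two outcomes.*
   - ***Run.** There are $L\in\mathcal L(O)$, a text for $L$ with prefixes $\sigma_0\preceq\sigma_0'\prec\sigma_1\preceq\sigma_1'\prec\cdots$, and prefixes $s_n'$ of $L$, such that $(n,\sigma_n,\sigma_n',s_n')\in Q$ for all $n$.*
   - ***Stall.** There are $n$, $\sigma\succeq\sigma_0$ and $s\in T$ such that $\mathrm{cnt}(\sigma)\subseteq\mathrm{pos}(s)$, $\mathrm{len}(s)\ge2^{\mathrm{len}(\sigma)}$, and $\mathcal L(O_{s,j})\subseteq\mathcal L(O)$ for all $j$. Moreover, $(n,\sigma,\sigma',s')\notin Q$ whenever $\sigma'\succeq\sigma$ and $s'$ is an exit of $s$ with $\mathrm{cnt}(\sigma')\subseteq\mathrm{pos}(s')$.*

*Proof.* We use induction on $d$, and the case $d=0$ is immediate. Let $d>0$, and number the plans effectively. We give plan $e$ a starting node $c_e$, and we fix an $A$-recursive set $V\subseteq T$.

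- If $T$ is perfect, let $c_0,c_1,\dots$ be an $A$-recursive sequence of pairwise incomparable nodes, and let $V=T$.
- If $T$ is thin, let $c_e=r$ for all $e$. Let $V=\{v_0,v_1,\dots\}$, where $v_0=r$ and $v_{i+1}$ is the shortest exit of $v_i$.

In both cases, every node has arbitrarily long extensions in $V$.

Plan $e=(\sigma_0,Q)$ is carried out in stages, starting with $w_0=c_e$. At the start of stage $n$ we have $w_n\in T$ and $\mathrm{cnt}(\sigma_n)\subseteq\mathrm{pos}(w_n)$.

**Stage $n$**

1. Find $s_n\in V$ that extends $h(w_n)$ and has length at least $2^{\mathrm{len}(\sigma_n)}$.
2. Search for $\sigma_n'\succeq\sigma_n$ and an exit $s_n'$ of $s_n$ such that $\mathrm{cnt}(\sigma_n')\subseteq\mathrm{pos}(s_n')$ and $(n,\sigma_n,\sigma_n',s_n')\in Q$.
3. If they are found, put $w_{n+1}=s_n'$. Let $\sigma_{n+1}$ be $\sigma_n'$ followed by the members of $\mathrm{pos}(s_n')$ and by $\#$. Go to stage $n+1$.

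**End stage $n$**

Let $L_e$ be the union of the sets $\mathrm{pos}(w_n)$ that get defined. An index of $L_e$ can be computed from $e$. If all stages finish, then $L_e$ is an $A$-recursive branch, it belongs to $\mathcal K$ by (M2), and $\bigcup_n\sigma_n$ is a text for it.

We now define the class.

- If $T$ is thin, $\mathcal L(O)$ consists of its branch and the members of all $\mathcal L(O_{s,j})$ with $s\in V$.
- If $T$ is perfect, each plan $e$ makes a contribution to $\mathcal L(O)$. It contributes $L_e$ if all its stages finish, and the members of all $\mathcal L(O_{s_n,j})$ if its stage $n$ starts but does not finish.

Part 3 follows: a plan runs if all its stages finish, and otherwise stalls with $\sigma=\sigma_n$ and $s=s_n$.

It remains to describe the learner. If $T$ is thin, it outputs an index of the branch and watches the doors of $v_0,v_1,\dots$. If $T$ is perfect, it waits until it finds an $e$ such that the informant extends $c_e$. The target must then have been contributed by plan $e$. The learner outputs an index of $L_e$, simulates that plan, and watches the doors of $s_0,s_1,\dots$ as these nodes appear.

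In both cases, if the informant is found to extend a watched door $r_{s,j}$, the learner hands over to the learner for $\mathcal L(O_{s,j})$. It keeps its current hypothesis until that learner supplies one.

Each watched node is an exit of all earlier ones, so the watched doors are pairwise incomparable. If the target is the thin branch, or is $L_e$ for a plan whose stages all finish, then it extends no watched door and the first hypothesis is correct. Any other target lies in $\mathcal L(O_{s,j})$ for a watched door $r_{s,j}$, and extends only that watched door. It is therefore learnt with at most $1+(d-1)$ mind changes. □

We first use plans against probabilistic learners. If the plan runs, the learner converges too rarely. If it stalls, a further share of the learner's probability is committed to wrong hypotheses, and the adversary goes one level down.

**Proposition 14.** *Let $O$ be an $A$-recursive maze of depth $m$. For every probabilistic learner $M$, there is a text for a member of $\mathcal L(O)$ on which $M$ Ex-succeeds with probability at most $1/(m+1)$.*

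*Proof.* Put $p=1/(m+1)$. For $\sigma\preceq\xi$, let $\kappa(\sigma,\xi)$ be the probability that the output of $M$ is the same on all finite $\sigma'$ with $\sigma\preceq\sigma'\preceq\xi$. For finite $\xi$, this is a dyadic rational that $A$ computes. For a text $\xi$, it is the infimum of the values at the finite prefixes of $\xi$ that extend $\sigma$. Say that $M$ *converges wrongly* on a text if it converges to a value, possibly ?, that is not an index of the content of the text.

We prove the following by induction on $d\le m$.

> Let $O$ be an $A$-recursive maze of depth $d$ with root $r$, and let $\mathrm{cnt}(\sigma_0)\subseteq\mathrm{pos}(r)$. Suppose that on every text that extends $\sigma_0$ and is for a member of $\mathcal L(O)$, $M$ converges wrongly with probability at least $1-(d+1)p$. Then on one of these texts, $M$ succeeds with probability at most $p$.

For $d=m$ the supposition holds trivially, so this will prove the proposition.

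If $d=0$, any such text will do. If $d>0$, use the plan $(\sigma_0,Q)$, where
$$(n,\sigma,\sigma',s')\in Q\iff\sigma\preceq\sigma'\ \text{ and }\ \kappa(\sigma,\sigma')<1-dp.$$

*Case 1: The plan runs,* with text $t$. The probability that $M$ converges on $t$ is $\lim_n\kappa(\sigma_n,t)\le1-dp$. Subtracting the probability of wrong convergence leaves at most $p$.

*Case 2: The plan stalls,* with $\sigma$ and $s$. On $\sigma$, the learner has at most $2^{\mathrm{len}(\sigma)}$ possible outputs. The classes $\mathcal L(O_{s,j})$ are pairwise disjoint, and there are more than $2^{\mathrm{len}(\sigma)}$ of them. Choose $j$ such that no possible output on $\sigma$ is an index of a member of $\mathcal L(O_{s,j})$.

Let $t\succeq\sigma$ be a text for a member of this class. By $(*)$ and the stall, $\kappa(\sigma,\sigma')\ge1-dp$ for all finite $\sigma'$ with $\sigma\preceq\sigma'\preceq t$. Hence $\kappa(\sigma,t)\ge1-dp$, and $M$ converges wrongly on $t$ with at least this probability. Also $\mathrm{cnt}(\sigma)\subseteq\mathrm{pos}(r_{s,j})$. So the induction hypothesis applies to $O_{s,j}$ and $\sigma$. Since $\mathcal L(O_{s,j})\subseteq\mathcal L(O)$, it gives the required text. □

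Against BC-learners, the adversary looks for hypotheses that enumerate a wrong element. Call a maze for $\mathcal K$ *skew* if the following holds in it and in every nested maze of positive depth: whenever $L\in\mathcal K$ extends a door of $s$ and $s'$ is an exit of $s$, some branch through $s'$ omits an element of $L$.

**Proposition 15.** *If $O$ is a skew $A$-recursive maze of depth $d$, then $\mathcal L(O)$ is not BC-learnable from text by a team of $d$.*

*Proof.* Let $r$ be the root, let $\mathrm{cnt}(\sigma_0)\subseteq\mathrm{pos}(r)$, and let $M_0,\dots,M_{d-1}$ be learners. We show by induction on $d$ that all of them fail on some text that extends $\sigma_0$ and is for a member of $\mathcal L(O)$. This is clear for $d=0$.

For $d>0$, put $(n,\sigma,\sigma',s')$ into $Q$ if $M_{n\bmod d}(\sigma')$ is an index of a set that contains some $y<\mathrm{len}(s')$ with $s'(y)=0$. If the plan $(\sigma_0,Q)$ runs, then every learner is wrong infinitely often on the resulting text.

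Suppose that it stalls, with $n$, $\sigma$ and $s$. Let $L\in\mathcal L(O_{s,0})$, and let $\sigma'\succeq\sigma$ be for $L$. By $(*)$, some exit $s'$ of $s$ has $\mathrm{cnt}(\sigma')\subseteq\mathrm{pos}(s')$. Since the maze is skew, we can extend $s'$ within the tree so that $s'(y)=0$ for some $y\in L$. As $(n,\sigma,\sigma',s')\notin Q$, the output $M_{n\bmod d}(\sigma')$ is not an index of $L$.

So $M_{n\bmod d}$ fails on every text that extends $\sigma$ and is for a member of $\mathcal L(O_{s,0})$. Apply the induction hypothesis to $O_{s,0}$, $\sigma$ and the other $d-1$ learners. □

We can now prove the main result.

**Theorem 16.** *Let $\mathcal K$ be an analytic class of languages, and let $m\ge1$. The following hold for all sufficiently strong oracles.*

- **(a)** *If $\mathrm{cn}(\mathcal K)\le m$, then every subclass of $\mathcal K$ that is Ex-learnable (BC-learnable) from informant is Ex-learnable (BC-learnable) from text by a team of $m$.*
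- **(b)** *If $\mathrm{cn}(\mathcal K)>m$, then some subclass of $\mathcal K$ is Ex-learnable from informant with at most $m$ mind changes, but is not Ex-learnable from text with any probability above $1/(m+1)$. In particular, no team of $m$ Ex-learns it from text.*
- **(c)** *If $\mathrm{cn}(\mathcal K)>m$, and either $m=1$ or $\mathcal K$ is inclusion-free, then some subclass of $\mathcal K$ is Ex-learnable from informant, but is not even BC-learnable from text by a team of $m$.*

*Proof.* For (a), extend the $m$ general classifiers to total functions, take an oracle that computes them, and apply Proposition 6 to each part.

Now let $\mathrm{cn}(\mathcal K)>m$. Theorem 12 gives a maze $O$ of depth $m$ for $\mathcal K$, which is $A$-recursive for all sufficiently strong $A$. Lemma 13 and Proposition 14 then give (b). For (c), we distinguish three cases.

*Case 1: $\mathcal K$ is inclusion-free.* Through every exit of a node $s$ there is a branch $L'\in\mathcal K$. It differs from each $L\in\mathcal K$ that extends a door of $s$, so $L\not\subseteq L'$. The same holds in the nested mazes. Hence $O$ is skew, and Proposition 15 applies.

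*Case 2: $m=1$, and some $L\in\mathcal K$ has no tell-tale in $\mathcal K$.* Choose $L_n\in\mathcal K$ with $L\cap D_n\subseteq L_n\subsetneq L$. If $A$ computes the sequence $L,L_0,L_1,\dots$, then these languages are Ex-learnable from informant by enumeration. They are not BC-learnable from text, because the content of a locking sequence for $L$ would be a tell-tale of $L$ among them [Ang80,BCJ99].

*Case 3: $m=1$, and every member of $\mathcal K$ has a tell-tale in $\mathcal K$.* By (M2), comeagre many branches of the tree $T$ of $O$ belong to $\mathcal K$. By the Baire category theorem, there are a finite set $F$ and a node $s^*\in T$ such that every node extending $s^*$ lies on a branch in $\mathcal K$ with tell-tale $F$. By extending $s^*$, we may assume that $F\subseteq\mathrm{pos}(s^*)$.

The part of $O$ above $s^*$ is a maze of depth 1. Let $s\succeq s^*$ be a node, let $L\in\mathcal K$ extend a door of $s$, and let $s'$ be an exit of $s$. Some branch $L'$ through $s'$ has tell-tale $F$. Since $F\subseteq L$ and $L\ne L'$, we get $L\not\subseteq L'$. So this maze is skew, and Proposition 15 applies. □

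The case $m=1$ says when positive data are enough. For an analytic class and all sufficiently strong oracles, text and informant have the same power on all subclasses iff the class has an eventually sound general classifier. This holds for Ex-learning and for BC-learning alike.

If $\mathcal K$ is countable, then $\mathcal K$ itself is learnable from informant relative to any oracle that lists it. So by Theorem 16 and Angluin's theorem, $\mathrm{cn}(\mathcal K)$ is the least number of classes with tell-tales into which $\mathcal K$ can be split. This is the list size of [CPT25].

Some oracle is needed in Theorem 16, since a class of any classification number may have no r.e. member. The next result shows that the restriction in (c) cannot simply be dropped either.

**Proposition 17.** *There is an analytic class $\mathcal K$ with $\mathrm{cn}(\mathcal K)>2$ such that, relative to every oracle, each subclass that is BC-learnable from informant is BC-learnable from text by a team of 2.*

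*Proof.* For a finite or infinite binary sequence $\alpha$, let $n(\alpha)\le\infty$ be the number of its ones. Let $L_\alpha$ consist of the finite prefixes of $\alpha$, coded by even numbers in length-lexicographic order, and of the numbers $2i+1$ with $i\le n(\alpha)$. Let $\mathcal K$ be the class of all $L_\alpha$. It is analytic, being the union of a countable class and a continuous image of the $G_\delta$ set $\{\alpha\mid n(\alpha)=\infty\}$.

*The lower bound.* Suppose that on each member of $\mathcal K$, one of $C_1$ and $C_2$ is eventually sound. By Lemma 3 and the Baire category theorem, there are $\sigma$, a string $\beta$ and one of the classifiers, say $C_1$, with the following property. Every string extending $\beta$ extends to some $\alpha$ with $n(\alpha)=\infty$ such that $\sigma$ is safe for $C_1$ and $L_\alpha$. By extending $\beta$, we may assume that $\sigma$ is for $L_\beta$.

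Let $\gamma\succeq\beta$ be finite or infinite, with $n(\gamma)<\infty$. Each $\sigma'\succeq\sigma$ for $L_\gamma$ is also for one of the languages $L_\alpha$ above, and these contain all odd numbers. So $C_1$ never denies an odd number on such a $\sigma'$, and it does not classify $L_\gamma$. Hence $C_2$ is eventually sound on $L_{\beta0^\omega}$ and on all $L_{\beta0^i}$. This contradicts Lemma 3, since $L_{\beta0^\omega}$ has no tell-tale among these languages.

*The team.* Let $N$ BC-learn $\mathcal L\subseteq\mathcal K$ from informant. For a string $\beta$, the first $\mathrm{len}(\beta)$ bits of $L_\alpha$ are the same for all $\alpha\succeq\beta$ with $n(\alpha)=\infty$. Let $H_\beta$ be the set that $N$ conjectures on these bits, with $H_\beta=\emptyset$ if it outputs ?. Let $P_\beta$ consist of the strings enumerated into $H_\beta$, for as long as they form a chain.

Call $\beta$ *claimed* if, for some $j\le n(\beta)$, the set $P_{\beta_{|j}}$ contains an extension of $\beta$ with more ones than $\beta$. This property is r.e. in the oracle.

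On input $\sigma$, let $\beta$ be the longest string seen so far, or the empty string if there is none.

- The first learner conjectures $\mathrm{cnt}(\sigma)$, together with $H_\beta$ if $\beta$ turns out to be claimed.
- The second learner conjectures $L_\beta$ if $\beta$ is found to be claimed within $\mathrm{len}(\sigma)$ steps, and $L_{\beta0^\omega}$ otherwise.

Let $L_\alpha\in\mathcal L$. If $\alpha$ is finite, then the second learner succeeds when $\alpha$ is claimed, and the first succeeds when it is not. If $n(\alpha)=\infty$, then $H_{\alpha_{|j}}=L_\alpha$ for all large $j$. So all long prefixes of $\alpha$ are claimed, and the first learner succeeds.

Finally, let $\alpha$ be infinite with $n(\alpha)<\infty$. Only the chains $P_{\alpha_{|j}}$ with $j\le n(\alpha)$ matter. In each of them, the strings with more than $n(\alpha)$ ones all extend the shortest such string, which is not a prefix of $\alpha$. So only finitely many prefixes of $\alpha$ are claimed, and the second learner succeeds. □

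## 6 Classification versus dimension

Let $X$ be an analytic subspace of a Polish space. An *encoding* of $X$ is a subbase $U_0,U_1,\dots$ of its topology. One may think of the $U_n$ as the properties of a point that can be observed. The *class of the encoding* consists of the languages $L_x=\{n\mid x\in U_n\}$, $x\in X$. It is analytic, since $x\mapsto L_x$ is Borel. It is inclusion-free, since points of $X$ are closed.

We use three classical facts about separable metrisable spaces [Eng78, Chapter 1].

- **(D1)** A space that is a countable union of $F_\sigma$ subsets of dimension at most 0 has dimension at most 0.
- **(D2)** A union of $k+1$ subspaces of dimension at most 0 has dimension at most $k$.
- **(D3)** A space of dimension at most $k$ embeds into the set of points of $\mathbb R^{2k+1}$ with at most $k$ rational coordinates.

The next theorem shows that, under the best encoding, the mind changes needed to classify and the additional learners needed to do without negative data are the same number. That number is the dimension.

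**Theorem 18.** *For an analytic subspace $X$ of a Polish space and $k\in\mathbb N$, the following are equivalent.*

1. *$\dim X\le k$.*
2. *The class of some encoding of $X$ has a classifier with at most $k$ mind changes.*
3. *The class of some encoding of $X$ has classification number at most $k+1$.*
4. *For some encoding of $X$ and all sufficiently strong oracles, every subclass of its class that is Ex-learnable from informant is Ex-learnable from text by a team of $k+1$.*
5. *Statement 4 holds with BC in place of Ex.*

*Proof.* If $\dim X\le k$, then (D3) gives an encoding whose class is contained in $\mathcal R_{2k+1,k}$. So 1 implies 2, by Example 5. Theorem 7 shows that 2 implies 3, and Theorem 16 shows that 3, 4 and 5 are equivalent.

It remains to show that 3 implies 1. By (D2), it suffices to prove that $\dim Y\le0$ whenever $Y\subseteq X$ and some general classifier $C$ is eventually sound on $\{L_y\mid y\in Y\}$.

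For $\sigma\in\mathrm{SEQ}$, let $Y_\sigma$ be the set of $y\in Y$ such that

- $\mathrm{cnt}(\sigma)\subseteq L_y$, and
- there are no $\sigma'\succeq\sigma$ and $n$ with $C(\sigma',\{n\})=\emptyset$ and $\mathrm{cnt}(\sigma')\cup\{n\}\subseteq L_y$.

The first condition is open and the second is closed, so $Y_\sigma$ is $F_\sigma$ in $Y$. By Lemma 3, these countably many sets cover $Y$.

Let $y\in Y_\sigma\setminus U_n$. Since $C$ classifies $L_y$, there is a $\sigma'\succeq\sigma$ for $L_y$ with $C(\sigma',\{n\})=\emptyset$. The points $y'\in Y_\sigma$ with $\mathrm{cnt}(\sigma')\subseteq L_{y'}$ form a neighbourhood of $y$ in $Y_\sigma$. By the second condition, this neighbourhood misses $U_n$.

So each $U_n\cap Y_\sigma$ is clopen in $Y_\sigma$. Hence $Y_\sigma$ has a base of clopen sets, that is, $\dim Y_\sigma\le0$. Now (D1) gives $\dim Y\le0$. □

For example, every encoding of the Hilbert cube has infinite classification number, although no language in its class includes another.

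When the maze can be written down, no oracle is needed. We do this for $\mathbb R^k$, and so prove that Corollary 8 is optimal.

**Theorem 19.** *For every $k\ge1$ there is an inclusion-free class $\mathcal L$ of recursive languages such that, without oracles:*

1. *$\mathcal L$ has a classifier with at most $k$ mind changes, and is Ex-learnable from informant with at most $k$ mind changes;*
2. *from text, $\mathcal L$ is neither BC-learnable by a team of $k$ nor Ex-learnable with any probability above $1/(k+1)$.*

*Proof.* The class $\mathcal R_{k,k}$ is inclusion-free, so its mazes are skew, as in Case 1 of Theorem 16. By Example 5, Lemma 13 and Propositions 14 and 15, it suffices to give a recursive maze of depth $k$ for it.

For $d\le k$ and a tuple $a$ of $k-d$ rationals, let $Z_a$ be the set of vectors whose first $d$ coordinates are irrational and whose remaining coordinates are $a$. For each prefix $r$ of a language $L_z$ with $z\in Z_a$, we define a maze $O(a,r)$ of depth $d$, uniformly in $a$ and $r$.

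*The tree.* Let $T$ consist of all such prefixes that extend $r$. For an irrational coordinate, denying "$z_i<q$" amounts to affirming "$z_i>q$", and conversely. So $T$ is decidable. For $s\in T$, the vectors $z\in Z_a$ with $s\preceq L_z$ are those whose first $d$ coordinates lie in certain nonempty open intervals $I_1,\dots,I_d$. These intervals have rational or infinite endpoints and can be computed from $s$. The tree is thin if $d=0$, and perfect otherwise.

*The map $h$.* Fix an enumeration of $\mathbb Q$. Let $h(s)$ be the first proper extension of $s$ in $T$ that affirms, for each $i\le d$, statements "$z_i>b_i$" and "$z_i<c_i$" such that $[b_i,c_i]$ contains none of the first $\mathrm{len}(s)$ rationals. Consider a branch that extends $h(s)$ for infinitely many $s$. For each $i\le d$, it cuts $\mathbb Q$ into a nonempty lower part without maximum and a nonempty upper part without minimum. So the branch is $L_z$ for some $z\in Z_a$.

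*The doors.* Let $d>0$ and $s\in T$. Choose effectively distinct rationals $q_0,\dots,q_{\mathrm{len}(s)}$ in $I_d$, and computable irrationals in $I_1,\dots,I_{d-1}$. Together with $a$, these give vectors $z^j\in Z_{(q_j,a)}$ whose languages extend $s$. Choose $\ell\ge\mathrm{len}(s)$ greater than the codes of all statements that compare coordinate $d$ with one of the $q_j$. Let $r_{s,j}$ be the prefix of $L_{z^j}$ of length $\ell$, and let $O_{s,j}=O((q_j,a),r_{s,j})$. These doors are pairwise incomparable.

A node $u$ of the tree of $O_{s,j}$ is a prefix of $L_z$ for some $z\in Z_{(q_j,a)}$. Move coordinate $d$ of $z$ to a nearby irrational in $I_d$, obtaining $z'\in Z_a$ with $s\preceq L_{z'}$. If the move is small enough, the finitely many strict inequalities in $\mathrm{pos}(u)$ remain true. The language $L_{z'}$ extends no door, since each door denies both comparisons of coordinate $d$ with some rational. So a long prefix $s'$ of $L_{z'}$ is an exit with $\mathrm{pos}(u)\subseteq\mathrm{pos}(s')$, and (M3) holds.

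Taking $a$ and $r$ empty gives the required maze. □

## 7 Conclusion

We have shown that multiclassification determines the difference between Ex-learning from text and from informant. For every analytic class, and relative to all sufficiently strong oracles, the classification number is the optimal team size and the reciprocal of the optimal success probability. It reduces to the tell-tale condition on countable classes, and to topological dimension on optimally encoded metric spaces. A classifier with $k$ mind changes bounds the team size by $k+1$, effectively and optimally.

For BC-learning, the same characterisation holds for single learners and for inclusion-free classes. By Proposition 17, a different invariant must govern BC-teams in general. We leave its description open, as well as the optimal success probability for BC-learning.
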